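\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\bB}{\mathbf B}
\newcommand{\tA}{\tilde A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{Dominant products of almost all families\\ of $2\times2$ matrices with positive determinants\\ or with an invariant cone}
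\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The balanced invariant polytope algorithm of Guglielmi and Protasov finds the joint spectral radius in finite time only if the family has finitely many dominant products. They expected this property to be generic. We prove that it is generic for families of any number $m$ of real $2\times2$ matrices that all have positive determinants, or that have a common strictly invariant cone. The exceptions lie in a relatively closed set of Hausdorff dimension at most $4m-1$.

Outside this set, either the algorithm terminates with an invariant polygon, or one of the matrices provides an invariant ellipse. In particular, Maesumi's generic finiteness conjecture holds in both classes. The proof combines the geometry of extremal norms with Kotani's theorem on Schr\"odinger operators.
\end{abstract}

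\section{Introduction}\label{s1}

Let $\cA=(A_1,\ldots,A_m)$, $m\ge2$, be a family of square matrices. For a word $w=w_0\ldots w_{n-1}$ over $\{1,\ldots,m\}$ we write $|w|=n$ and $A_w=A_{w_0}\cdots A_{w_{n-1}}$. A word, or the corresponding product, is \emph{simple} if it is not a power of a shorter one.

\begin{defi}
The \emph{joint spectral radius} of $\cA$ is $\rho(\cA)=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n}$. A simple product $A_w$ is a \emph{spectrum maximizing product} (s.m.p.) if its spectral radius $\rho(A_w)$ equals $\rho(\cA)^{|w|}$.
\end{defi}

Lagarias and Wang~\cite{LW} conjectured that every finite family has an s.m.p. Bousch and Mairesse~\cite{BM} disproved this with nonnegative $2\times2$ matrices of positive determinant. Maesumi~\cite{Ma} then conjectured that Lebesgue almost every family has an s.m.p.

Exact computation needs more than existence. The invariant polytope algorithm requires the s.m.p.'s to be \emph{dominant}, that is, separated by a gap from all other products. Guglielmi and Protasov conjectured in~\cite{GP13} that their algorithm, which then handled one s.m.p., terminates for almost every family. In~\cite{GP16} they extended it to several s.m.p.'s by balancing the leading eigenvectors, and suggested on numerical grounds that this version terminates generically. Bochi and Laskawiec~\cite{BL} later found an open set of pairs of $2\times2$ matrices, with positive determinants, that have two different s.m.p.'s. So balancing cannot be avoided, and the question has to be posed as in~\cite{GP16}.

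We answer it for any number of $2\times2$ matrices with positive determinants, and for any number of $2\times2$ matrices with a common strictly invariant cone (Theorem~\ref{th1}). The first class includes all sampled planar switching systems, and the second includes all positive invertible matrices. We do not settle the full conjecture: the other planar families, and dimensions $d\ge3$, are not covered.

The closest earlier results concern pairs. Laskawiec~\cite{L} described the s.m.p.'s in several regions of the space of pairs of $2\times2$ matrices, including all nonnegative pairs. In those regions the optimal sequences are either of an explicit simple form or Sturmian, as in~\cite{BM,JP}. Bochi and Rams~\cite{BR} proved that optimal measures of $2\times2$ families have zero entropy, under hyperbolicity and non-overlapping assumptions. For scalar potentials, generic periodicity was proved by Contreras~\cite{Co} and by Gao, Shen and Zhang~\cite{GSZ}. These two works perturb in infinite-dimensional spaces, whereas we have only $4m$ parameters.

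Our scheme follows an idea of Bousch~\cite{B}, developed in~\cite{GSZ}: an aperiodic optimal sequence forces the parameters to satisfy an equation. With finitely many parameters, the main difficulty is to show that the equation is not an identity. We continue it analytically to the transfer matrices of a Schr\"odinger operator. An identity would then confine the integrated density of states to a finite set, which is impossible.

Section~\ref{s2} states the result and Section~\ref{s3} collects the tools. The proof occupies Sections~\ref{s4}--\ref{s6}, and applications are given in Section~\ref{s7}.

\section{Statement of the problem. The main result}\label{s2}

We write $\tA_j=A_j/\rho(\cA)$ for the normalized matrices. A family is \emph{irreducible} if its matrices have no common nontrivial invariant subspace.

\begin{defi}[\cite{GP16}]
The s.m.p.'s $A_{u_1},\ldots,A_{u_r}$, $r\ge1$, are \emph{dominant} if there is $\gamma<1$ such that $\rho(\tA_w)\le\gamma$ whenever $w$ is not a power of a cyclic permutation of some $u_i$.
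\end{defi}

The algorithm of~\cite{GP16} starts from the leading eigenvectors of the products $\tA_{u_i}$ and of their cyclic permutations. The vectors coming from $u_i$ are multiplied by a balancing factor $\alpha_i>0$. The algorithm applies the matrices $\tA_j$ repeatedly, discards the images that fall inside the symmetrized convex hull of the current points, and stops when no new point appears. The result is a polytope $P$ with $\tA_jP\subset P$ for all $j$.

\begin{known}[\cite{GP16}]\label{thA}
Suppose an irreducible family has dominant products, and each of them has a single eigenvalue of largest modulus, which is real and simple. Then the algorithm, started from these products with suitable balancing factors, terminates. Conversely, if it terminates, then the initial products are dominant.
\end{known}

From now on the matrices are $2\times2$. Let $\cD\subset\R^{4m}$ be the open set of families of invertible real matrices with at least one of the following properties:
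\begin{itemize}
\item $\det A_j>0$ for all $j$;
\item there is a \emph{strictly invariant cone}, that is, a proper closed arc of the real projective line that every $A_j$ maps into its interior.
\end{itemize}

\begin{theorem}\label{th1}
There is a set $\cE\subset\cD$, closed in $\cD$ and of Hausdorff dimension at most $4m-1$, such that every $\cA\in\cD\setminus\cE$ is irreducible and has a finite set of dominant products. Moreover, one of the following holds:
\begin{itemize}
\item[\rm(i)] every s.m.p. has two real eigenvalues of different moduli;
\item[\rm(ii)] the only s.m.p. is a matrix $A_j$ with non-real eigenvalues, and the normalized family has an invariant ellipse.
\end{itemize}
The lengths of the s.m.p.'s are locally bounded on $\cD\setminus\cE$.
\end{theorem}

In particular, $\cE$ is nowhere dense and has Lebesgue measure zero.

\begin{remark}
The bound $4m-1$ is sharp. Jenkinson and Pollicott~\cite{JP} found an open set of positive pairs $(A_1,A_2)$ such that $(A_1,sA_2)$ has no s.m.p. for some $s>0$. Hence the pairs without an s.m.p. form a set of dimension at least $7$. For $m>2$ one adds $m-2$ small positive matrices.
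\end{remark}

\section{Definitions, notation, and auxiliary facts}\label{s3}

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $C$ denotes constants that may change from line to line.

\subsection{Thin sets}

Put $D=4m$. A subset of $\R^D$ is \emph{thin} if its Hausdorff dimension is at most $D-1$. A countable union of thin sets is thin.

Let $\bB\subset\C^D$ be an open ball with a real centre. Let $2\bB$ be the concentric ball of twice the radius, and $B$ the concentric closed real ball of half the radius. Denote by $\cH$ the space of bounded holomorphic functions on $\bB$ that are real on $B$, with the supremum norm.

\begin{lemma}\label{l-thin}
{\rm(a)} For all $M,\varepsilon>0$ there are $C,\kappa>0$ with the following property. If $F\in\cH$, $\|F\|_\infty\le M$ and $\max_B|F|\ge1/M$, then for every $\delta>0$ the set $B\cap\{|F|\le\delta\}$ can be covered by sets $U_i$ with $\sum_i(\operatorname{diam}U_i)^{D-1+\varepsilon}\le C\delta^\kappa$.

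{\rm(b)} If a subset of $\cH$ has Hausdorff dimension zero, then the union of the zero sets in $B$ of its nonzero members is thin.
\end{lemma}

The proof is in the Appendix.

We also apply this lemma to bounded pluriharmonic functions $\Phi$ on $2\bB$ that are invariant under complex conjugation. Such a function is the real part of a unique $F\in\cH$, and $\|F\|_\infty\le C\sup|\Phi|$ by the Borel--Carath\'eodory inequality. We have $\Phi=F$ on $B$. In particular, if $\Phi$ vanishes on $B$, then it vanishes identically.

\subsection{Hyperbolic subshifts}

Let $\Sigma=\{1,\ldots,m\}^{\Z}$, with the left shift $\sigma$. The \emph{future} of $\omega\in\Sigma$ is $(\omega_n)_{n\ge0}$, and its \emph{past} is $(\omega_n)_{n<0}$. A \emph{subshift} is a nonempty closed set $Y$ with $\sigma Y=Y$. Its \emph{factors} are the finite words that occur in its elements.

For $A\in GL_2(\C)$ put $\theta(A)=|\det A|/\|A\|^2$. A subshift $Y$ is \emph{hyperbolic} for $\cA\in GL_2(\C)^m$ if there are $C$ and $\xi<1$ such that $\theta(A_w)\le C\xi^{|w|}$ for all factors $w$ of $Y$. Let $\Omega(Y)$ be the set of such complex families. We use the standard properties of dominated splittings; see~\cite{BG}, and~\cite{R} for analyticity.

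\begin{known}\label{thB}
Let $\cA_0\in\Omega(Y_0)$. For a sufficiently large $n_1$, let $Y$ consist of all sequences whose factors of length $n_1$ are factors of $Y_0$. Then $Y$ is hyperbolic for all $\cA$ near $\cA_0$, and the following holds with constants that are uniform in $\cA$.

For each $\omega\in Y$ there are a line of columns $y(\omega)$, which depends only on the future, and a line of rows $x(\omega)$, which depends only on the past. They are continuous in $(\omega,\cA)$, holomorphic in $\cA$, and real for real $\cA$. As lines,
\[
A_{\omega_0}\,y(\sigma\omega)=y(\omega),\qquad x(\omega)A_{\omega_0}=x(\sigma\omega).
\]
For unit representatives and $w=\omega_0\ldots\omega_{n-1}$ we have $|x(\omega)y(\omega)|\ge1/C$, the vectors $A_wy(\sigma^n\omega)$ and $x(\omega)A_w$ have norm at least $\|A_w\|/C$, and
\begin{equation}\label{rankone}
A_w/\|A_w\|=c\,y(\omega)\,x(\sigma^n\omega)+O(\theta(A_w)),\qquad |c|=1 .
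\end{equation}
\end{known}

Thus $\Omega(Y_0)$ is open. If the futures of $\omega,\omega'\in Y$ begin with the same word $w$ of length $n$, then the identity $\det(Ay,Ay')=\det A\det(y,y')$ gives
\begin{equation}\label{contr}
\begin{aligned}
\dist\bigl(y(\omega),y(\omega')\bigr)&\le C\theta(A_w)\dist\bigl(y(\sigma^n\omega),y(\sigma^n\omega')\bigr),\\
\dist\bigl(x(\sigma^n\omega),x(\sigma^n\omega')\bigr)&\le C\theta(A_w)\dist\bigl(x(\omega),x(\omega')\bigr).
\end{aligned}
\end{equation}
For a periodic sequence $u^\infty$, the lines $x$ and $y$ are the leading left and right eigenlines of $A_u$.

\subsection{The Schr\"odinger family}

For $E\in\C$ let $\cS(E)$ be the family
\[
S_j(E)=\begin{pmatrix}E-j&-1\\1&0\end{pmatrix},\qquad j=1,\ldots,m .
\]

\begin{lemma}\label{l-conn}
{\rm(a)} For every subshift $Y$, the set $\cD\cap\Omega(Y)$ and the families $\cS(E)$, $E\notin\R$, lie in one connected component $\Omega^\circ(Y)$ of $\Omega(Y)$.

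{\rm(b)} If $y(\omega)=y(\omega')$ for all families $\cS(E)$ with $\im E>0$, then $\omega$ and $\omega'$ have the same future. The same holds for $x$ and the past.
\end{lemma}

\begin{proof}
(a) Matrices act on the Riemann sphere by M\"obius maps. Let $V$ be the set of families that map some closed disc into its interior. The matrices that map a given disc into its interior form a connected set, and conjugation by the connected group $GL_2(\C)$ moves this disc to any other. Hence $V$ is connected.

For a family in $V$, the diameters of the images of the disc under $A_w$ decay exponentially in $|w|$, by the Schwarz lemma. The spherical derivative of $A_w$ is everywhere at least $\theta(A_w)$. Therefore $V\subset\Omega(\Sigma)\subset\Omega(Y)$.

A family that merely maps a closed disc into itself lies in the closure of $V$. If it belongs to the open set $\Omega(Y)$, it lies in the component containing $V$. Real matrices with positive determinants preserve the closed upper half-plane. A family with an invariant arc maps into itself the disc that is symmetric about the real circle and meets it in this arc.

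Finally, $S_j(E)$ acts by $z\mapsto E-j-1/z$. For $\im E>0$ it maps the closed upper half-plane into itself, and a product of two such matrices maps it into its interior. So $\cS(E)\in\Omega(\Sigma)$, and the same argument applies. For $\im E<0$ use the lower half-plane.

(b) The slope $z(\omega)=y_1/y_2$ of $y(\omega)$ lies in the upper half-plane and satisfies $z(\omega)=E-\omega_0-1/z(\sigma\omega)$. Hence $\im z\ge\im E$ and $z(\omega)=E-\omega_0+O(1/\im E)$. This determines $\omega_0$, then $z(\sigma\omega)$, and so on. For rows, $\zeta=-x_1/x_2$ satisfies $\zeta(\sigma\omega)=E-\omega_0-1/\zeta(\omega)$, and the argument is the same.
\end{proof}

\begin{known}\label{thC}
{\rm(a)} Let $\mu$ be an ergodic measure on $\Sigma$, and let $L(E)$ be the Lyapunov exponent of $\cS(E)$ with respect to $\mu$. Then $L(E)=\int\log|E-s|\,dN(s)$ for all $E\in\C$, where $N$ is the continuous distribution function of a compactly supported probability measure.

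{\rm(b) (Kotani~\cite{K})} If $\mu$ is not carried by a periodic orbit, then $L(E)>0$ for almost every real $E$.

{\rm(c)} For a word $u$, the polynomial $\tau_u(E)=\tr S_u(E)$ is monic of degree $|u|$. The set $\tau_u^{-1}[-2,2]$ consists of $|u|$ real intervals in $[-1,m+2]$ with disjoint interiors, called bands. Each band is mapped bijectively onto $[-2,2]$.
\end{known}

Part (a) is the Thouless formula, and part (c) is Floquet theory; see~\cite{T}.

\section{Extremal sequences}\label{s4}

A norm $|\cdot|_*$ on $\R^2$ is \emph{extremal} for $\cA$ if $|\tA_j|_*\le1$ for all $j$. We use the same symbol for the operator norm and for the dual norm on rows. Irreducible families have extremal norms, and $\rho(\cA)$ is continuous in $\cA$; see~\cite{J}. Given an extremal norm, put
\[
X=\{\omega\in\Sigma:\ |\tA_w|_*=1\ \text{ for every factor $w$ of $\omega$}\}.
\]
There are words of every length with $|\tA_w|_*=1$, and their factors have the same property. So $X$ is a subshift. It is a version of the Mather set of Morris~\cite{Mo}.

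Let $\cU$ be the open set of irreducible families in $\cD$ with $|\det\tA_j|<1$ for all $j$.

\begin{lemma}\label{l-loc}
For every $\cA_0\in\cU$ there are a ball $\bB$ centred at $\cA_0$, with $B\subset\cU$, and a subshift $Y$ of finite type such that Theorem~\ref{thB} holds for $Y$ on $2\bB$, and $X\subset Y$ for every $\cA\in B$ and every extremal norm of $\cA$.
\end{lemma}

\begin{proof}
Scale extremal norms so that their maximum on the unit circle is $1$. A limit of extremal norms of families tending to $\cA_0$ is a nonzero seminorm whose kernel is invariant for $\cA_0$. By irreducibility it is a norm. Hence, near $\cA_0$, all extremal norms are uniformly equivalent to the Euclidean norm. So there is $c>0$ such that $\|\tA_w\|\ge c$ for all factors $w$ of all the corresponding sets $X$.

Let $Y_0$ consist of the sequences all of whose factors satisfy this inequality at $\cA_0$. It is hyperbolic for $\cA_0$, because $|\det\tA_w|$ decays exponentially. Take $Y$ from Theorem~\ref{thB}. As $\cA\to\cA_0$, all limit points of the sets $X$ belong to $Y_0$. Hence $X\subset Y$ for $\cA$ close to $\cA_0$.
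\end{proof}

We fix such $\bB$ and $Y$ until the end of the proof. By Lemma~\ref{l-conn}, $2\bB\subset\Omega^\circ(Y)$.

We also take $\bB$ so small that, for every factor $w$ of $Y$, an entry of $A_w$ of largest modulus at $\cA_0$ has modulus at least $\|A_w\|/4$ throughout $\bB$. We require the same for the coordinates of $x(\omega)$ and $y(\omega)$, $\omega\in Y$. This is possible by~\eqref{rankone} and uniform continuity.

\subsection{The monotonicity inequality}

Inequality~\eqref{twist} below is a form of the cross-ratio restriction used by Bochi and Rams~\cite{BR}.

\begin{lemma}\label{l-cal}
Let $\cA\in B$ and $\omega\in X$. Choose representatives with $|x|_*=|y|_*=1$. Then $|x(\omega)y(\omega)|=1$ and $\tA_{\omega_0}y(\sigma\omega)=\pm y(\omega)$. For any two points of $X$, with arbitrary representatives $x,y$ and $x',y'$,
\begin{equation}\label{twist}
\frac{\det(x,x')\,\det(y,y')}{(xy)(x'y')}\ \ge\ 0 .
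\end{equation}
\end{lemma}

\begin{proof}
The operator norm of a matrix $yx$ is $|y|_*|x|_*$. So~\eqref{rankone} gives
\begin{equation}\label{lim}
\tA_{\omega_0\ldots\omega_{n-1}}=\pm\,y(\omega)\,x(\sigma^n\omega)+o(1)
\end{equation}
uniformly on $X$. The products $\tA_{\omega_{-n}\ldots\omega_{-1}}\cdot\tA_{\omega_0\ldots\omega_{n-1}}$ and $\tA_{\omega_0}\cdot\tA_{\omega_1\ldots\omega_n}$ have norm $1$. Letting $n\to\infty$ gives the first two assertions. Consequently $|(xy')(x'y)|\le|(xy)(x'y')|$. It remains to use the identity $(xy)(x'y')-(xy')(x'y)=\det(x,x')\det(y,y')$.
\end{proof}

\subsection{General position}

Property (b) below is exponential separation in the sense of Hochman~\cite{H}; compare~\cite{ST} for positive matrices.

\begin{lemma}\label{l-gen}
There is a thin set $\cE_1$ such that every $\cA\in B\setminus\cE_1$ has the following properties.
\begin{itemize}
\item[\rm(a)] If $uv\ne vu$, then $A_u$ and $A_v$ have no common left or right eigenvector.
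\item[\rm(b)] There is $\Lambda$ such that $\|A_w-A_{w'}\|\ge2^{-\Lambda n}$ for all large $n$ and all distinct factors $w,w'$ of $Y$ of length $n$.
\item[\rm(c)] On every subshift of $Y$ of zero topological entropy, $y(\omega)$ determines the future of $\omega$, and $x(\omega)$ determines the past.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Two $2\times2$ matrices have a common complex eigenvector, left or right, exactly when $\det(A_uA_v-A_vA_u)=0$. This polynomial does not vanish at free generators of a free subgroup of $SL_2(\R)$. Indeed, the stabilizer of a line in that subgroup is solvable, hence cyclic. So we exclude countably many hypersurfaces.

(b) For a factor $v$ of $Y$, let $M_v$ be $A_v$ divided by an entry that is largest at $\cA_0$. For factors $v,v'$ of equal length with different first letters, put $F_{v,v'}=M_v\wedge M_{v'}$, the exterior product in $\C^4$. Its six components belong to $\cH$ and are uniformly bounded.

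We claim that $\max_B\|F_{v,v'}\|$ is bounded away from zero. No $F_{v,v'}$ vanishes identically, because $PSL_2(\R)$ contains a free group of rank $m$. So if the claim fails, it fails along pairs whose lengths tend to infinity. By~\eqref{rankone} and compactness, we then get $\omega,\omega'\in Y$ with $\omega_0\ne\omega'_0$ and $y(\omega)=y(\omega')$ on $B$. This equality extends to $\Omega^\circ(Y)$ and contradicts Lemma~\ref{l-conn}.

Suppose $\|A_w-A_{w'}\|<2^{-\Lambda n}$. Cancelling the common prefix gives a pair $v,v'$ with $\|F_{v,v'}(\cA)\|\le C^n2^{-\Lambda n}$. Fix $\varepsilon>0$. By Lemma~\ref{l-thin}(a), the families for which this happens for some $n\ge n_0$ have $(D-1+\varepsilon)$-dimensional Hausdorff content at most
\[
C\sum_{n\ge n_0}m^{2n}\bigl(C^n2^{-\Lambda n}\bigr)^\kappa .
\]
For large $\Lambda$ this tends to zero as $n_0\to\infty$. Since $\varepsilon$ is arbitrary, (b) fails only on a thin set.

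(c) Consider the functions $\det(y(\omega),y(\omega'))\in\cH$, where $\omega_0\ne\omega'_0$ and both sequences lie in a zero entropy subshift of $Y$. Each vector is normalized by a coordinate that is largest at $\cA_0$. These functions are nonzero by Lemma~\ref{l-conn}.

By~\eqref{contr}, such a function is determined up to $C\xi^n$ by two words of length $n$ and the choice of coordinates. For every $\varepsilon>0$, each zero entropy subshift lies in one of the countably many subshifts of finite type with entropy below $\varepsilon$. Hence our set of functions has Hausdorff dimension at most $2\varepsilon/\log(1/\xi)$ for every $\varepsilon$, so its dimension is zero.

By Lemma~\ref{l-thin}(b), outside a thin set the equality $y(\omega)=y(\omega')$ implies $\omega_0=\omega'_0$. Then $y(\sigma\omega)=y(\sigma\omega')$, and we continue by induction. The proof for $x$ is the same.
\end{proof}

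\subsection{Zero entropy}

\begin{prop}\label{p-ent}
If $\cA\in B\setminus\cE_1$, then $X$ has zero topological entropy for every extremal norm. Consequently, on $X$ the line $y$ determines the future and the line $x$ determines the past.
\end{prop}

\begin{proof}
By the variational principle, it suffices to show that every ergodic measure $\mu$ on $X$ has zero entropy.

\smallskip
\textbf{Step 1. Atoms.} Suppose the distribution of $y$ has an atom. By recurrence, for a set of sequences $\omega$ of positive measure, infinitely many products $A_{\omega_0\ldots\omega_{n-1}}$ fix this line. By Lemma~\ref{l-gen}(a) the corresponding words commute, so they are powers of one word. Then $\mu$ is periodic and has zero entropy. The same applies to $x$.

So assume that neither distribution has atoms. By Lemma~\ref{l-cal}, $\pm x(\omega)$ supports the unit ball at $y(\omega)$. A planar convex body has at most countably many corners and edges. Therefore $x$ and $y$ generate the same $\sigma$-algebra modulo $\mu$.

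\smallskip
\textbf{Step 2. The lines carry little information.} The computation follows the projection entropy method~\cite{FH}. Divide the projective line, identified with $[0,\pi)$, into $2^n$ equal arcs. Let $x^{(n)}$ and $y^{(n)}$ be the arcs containing $x$ and $y$, and let $H$ denote Shannon entropy with respect to $\mu$.

Fix $k$. Choose $j$ so that the contraction factor in~\eqref{contr} for words of length $j$ is below $2^{-k-1}$, and put $W=\omega_0\ldots\omega_{j-1}$. Given $W$ and $y^{(n)}\circ\sigma^j$, the variable $y^{(n+k)}$ takes at most two values. Given $W$ and $x^{(n)}$, so does $x^{(n+k)}\circ\sigma^j$. Hence
\begin{align*}
H(y^{(n+k)})-H(y^{(n)})&\le H(W\mid y^{(n)}\circ\sigma^j)-H(W\mid y^{(n+k)})+\log2,\\
H(x^{(n+k)})-H(x^{(n)})&\le H(W\mid x^{(n)})-H(W\mid x^{(n+k)}\circ\sigma^j)+\log2 .
\end{align*}
Add these inequalities and let $n\to\infty$. By Step~1 the conditional entropies cancel in the limit. Thus $\limsup_n\frac1n\bigl(H(x^{(n)})+H(y^{(n)})\bigr)\le(\log4)/k$. Since $k$ is arbitrary,
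\begin{equation}\label{dimzero}
H(x^{(n)})+H(y^{(n)})=o(n).
\end{equation}

\smallskip
\textbf{Step 3. The lines at the two ends determine the word.} Choose $y(\omega)$ with $|y|_*=1$ and argument in $[0,\pi)$, and choose $x(\omega)$ with $xy=1$. Let $Q(\omega)$ be the matrix with columns $y$ and $(-x_2,x_1)^T$. Its determinant is $1$. For $w=\omega_0\ldots\omega_{n-1}$, Lemma~\ref{l-cal} gives
\[
\tA_w=\pm\,Q(\omega)\begin{pmatrix}1&0\\0&\det\tA_w\end{pmatrix}Q(\sigma^n\omega)^{-1}.
\]
Fix a large integer $p$. Record the sign in this formula, the number of occurrences of each letter in $w$, and the arcs $x^{(pn)},y^{(pn)}$ at $\omega$ and at $\sigma^n\omega$. These data determine $\tA_w$ up to $C2^{-pn}$. By Lemma~\ref{l-gen}(b) they determine $w$, provided $p$ and $n$ are large. By~\eqref{dimzero} their entropy is $o(n)$. So $\mu$ has zero entropy.

The last assertion follows from Lemma~\ref{l-gen}(c).
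\end{proof}

\section{Aperiodic minimal sets are exceptional}\label{s5}

\subsection{Extension graphs}

The \emph{extension graph} of a factor $w$ of a subshift is a bipartite graph. Its left vertices are the letters $a$ such that $aw$ is a factor, its right vertices are the letters $b$ such that $wb$ is a factor, and its edges are the pairs $(a,b)$ such that $awb$ is a factor. See~\cite{Ca,DP} for this notion and for the counting argument in Section~\ref{s5.2}.

\begin{defi}
A \emph{tame system} is a minimal subshift $\hat K$ over a finite alphabet, together with a map $\pi$ from this alphabet to $\{1,\ldots,m\}$, such that $K=\pi(\hat K)$ is an infinite subset of $Y$ and the extension graphs of all sufficiently long factors of $\hat K$ have no cycles.
\end{defi}

\begin{lemma}\label{l-tame}
If $\cA\in B\setminus\cE_1$, then every infinite minimal subshift $K\subset X$ is the image of a tame system.
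\end{lemma}

\begin{proof}
By Proposition~\ref{p-ent}, the compact set $y(K)$ is totally disconnected, and its parts corresponding to different letters $\omega_0$ are disjoint. So it can be covered by finitely many disjoint closed arcs, as short as we wish, such that the arc $J(\omega)$ containing $y(\omega)$ determines $\omega_0$. In the same way choose arcs $I(\omega)\ni x(\omega)$ that determine $\omega_{-1}$. By continuity, $J$ depends on finitely many letters of the future, and $I$ on finitely many letters of the past.

Define $\hat K$ by the coding $\hat\omega_j=\bigl(I(\sigma^{j+1}\omega),J(\sigma^j\omega)\bigr)$, and put $\pi(\hat\omega_j)=\omega_j$. Fix a long factor $\hat w$ of length $n$, let $w=\pi(\hat w)$, and consider the sequences with $\hat\omega_0\ldots\hat\omega_{n-1}=\hat w$. For them, $\hat\omega_{-1}$ is determined by its component $I(\omega)$, and $\hat\omega_n$ by its component $J(\sigma^n\omega)$. So the vertices of the extension graph are arcs $I$ and $J$.

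Fix one of these sequences $\eta$, and put $y_0=y(\eta)$ and $x_0=x(\sigma^n\eta)$. For any other, write $x=x(\omega)$ and $y=y(\sigma^n\omega)$. By Theorem~\ref{thB} and~\eqref{contr}, the numbers $|xy_0|$ and $|x_0y|$ are bounded below for unit representatives, uniformly for long $\hat w$. We may therefore use the affine charts $xy_0=1$ and $x_0y=1$, with affine coordinates $s$ and $t$. If the arcs were chosen short enough, the relevant ones are disjoint intervals in these charts.

By~\eqref{rankone}, all the numbers $xA_wy$ have the same sign. Apply~\eqref{twist} to $(x,A_wy)$ and $(x',A_wy')$. After possibly replacing $t$ by $-t$, we get $(s-s')(t-t')\ge0$ for all pairs of our sequences. So there are no two edges $(I,J')$ and $(I',J)$ with $I<I'$ and $J<J'$.

A cycle would contain two such edges. Indeed, its leftmost arc $I$ has two neighbours $J<J'$ in the cycle, and $J$ has another neighbour $I'>I$.
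\end{proof}

\subsection{The equations attached to a tame system}\label{s5.2}

Fix a tame system. We omit $\pi$ when forming matrix products. Let $\cL_k$ be the set of factors of $\hat K$ of length $k$. The graph $G_k$ has vertex set $\cL_k$ and edge set $\cL_{k+1}$, each edge leading from its prefix to its suffix. It is strongly connected.

Let $Z_k$ be the group of integer \emph{circulations} on $G_k$, that is, of functions $z:\cL_{k+1}\to\Z$ with $\sum_az(aw)=\sum_bz(wb)$ for all $w\in\cL_k$. Its rank is $r_k=\#\cL_{k+1}-\#\cL_k+1$. The \emph{length} of $z$ is the signed sum $\langle z\rangle=\sum_ez(e)$.

For large $k$ the extension graph of each $w\in\cL_k$ is a forest, say with $c(w)$ components. Counting edges and vertices gives
\[
r_{k+1}-r_k=\sum_{w\in\cL_k}\bigl(1-c(w)\bigr)\le0 .
\]
Hence there is $k_0$ such that, for $k\ge k_0$, the rank is a constant $r$ and all extension graphs are trees. In particular, $\#\cL_k\le Ck$.

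The formula $z(e)=\sum_bz'(eb)$ defines a length-preserving map $Z_{k+1}\to Z_k$. To recover $z'$ from $z$, one has to find numbers on the edges of each extension graph with prescribed sums at the vertices. The left and right totals agree because $z$ is a circulation. On a tree this problem has exactly one solution, and the solution is integral. So the map is an isomorphism for $k\ge k_0$.

We identify all these groups with $Z=Z_{k_0}$, and write $z_k\in Z_k$ for the element corresponding to $z\in Z$. Then
\begin{equation}\label{poly}
\|z_k\|_1\le Ck^r\|z\|_1 .
\end{equation}
Indeed, a spanning tree of $G_k$ gives a basis of $Z_k$ whose elements have norm at most $Ck$. Their images form a basis of $Z$ with the same bound. By Cramer's rule, the coordinates of $z$ in this basis are at most $Ck^{r-1}\|z\|_1$.

A \emph{loop} is a directed cycle of $G_k$ without repeated vertices. We regard a loop $\ell$ both as an element of $Z$ and as a word, of length $|\ell|=\langle\ell\rangle\le Ck$. There are at most $2^r$ loops in $G_k$, since they are distinct modulo $2$. Moreover,
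\begin{equation}\label{loops}
z_k=\sum_\ell n_\ell\,\ell,\qquad n_\ell\in\Z,\qquad \sum_\ell|n_\ell|\le Ck^{r+1}\|z\|_1 .
\end{equation}
To see this, add to $z_k$ the sum of all loops multiplied by $\|z_k\|_1$. The result is a nonnegative circulation, and so it is a sum of loops. It follows that \emph{the greatest common divisor $q$ of the lengths of the loops of $G_k$ does not depend on $k\ge k_0$}, because it generates the group $\{\langle z\rangle:z\in Z\}$.

For $\cA\in\Omega(K)$ put
\[
\psi(\omega)=\log\frac{\|A_{\omega_0}y(\sigma\omega)\|}{\|y(\sigma\omega)\|},\qquad
\theta_k=\max_{w\in\cL_k}\theta(A_w),\qquad
\varepsilon_k=\sum_{j\ge k}j^r\theta_j .
\]
For each factor $e$, choose a point $\omega^e\in\hat K$ whose future begins with $e$. Define
\begin{equation}\label{Phi}
\Phi_z(\cA)=\lim_{k\to\infty}\ \sum_{e\in\cL_{k+1}}z_k(e)\,\psi(\omega^e).
\end{equation}
By~\eqref{contr} and~\eqref{poly}, consecutive sums differ by at most $Ck^r\theta_k\|z\|_1$. So the limit exists, does not depend on the points $\omega^e$, and is linear in $z$. It differs from the $k$th sum by at most $C\varepsilon_k\|z\|_1$, locally uniformly on $\Omega(K)$.

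For large $k$, Theorem~\ref{thB} also applies to the periodic sequences spelled by the loops of $G_k$. The sum of $\psi$ over a period of $\ell^\infty$ is $\log\rho(A_\ell)$. Therefore, locally uniformly,
\begin{equation}\label{approx}
|\Phi_\ell(\cA)-\log\rho(A_\ell)|\le Ck\,\varepsilon_k .
\end{equation}
By~\eqref{loops} and~\eqref{approx}, $\Phi_z$ is a locally uniform limit of the functions $\sum n_\ell\log\rho(A_\ell)$. Hence it is pluriharmonic on $\Omega(K)$ and invariant under complex conjugation.

\subsection{The equations are not identities}

\begin{prop}\label{p-key}
For every tame system there is $z\in Z$ with $\langle z\rangle=0$ such that $\Phi_z$ does not vanish identically on $B$.
\end{prop}

\begin{proof}
Suppose not. Then $\Phi_z=0$ on $\Omega^\circ(K)$ whenever $\langle z\rangle=0$. By Lemma~\ref{l-conn} there is a function $L$ on $\C\setminus\R$ with
\[
\Phi_z(\cS(E))=\langle z\rangle L(E)\qquad\text{for all }z\in Z\otimes\R .
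\]

\textbf{Step 1. All loops have nearly the same exponent.} An invariant probability measure $\mu$ on $\hat K$ defines an element of $Z\otimes\R$ of length $1$, with $z_k(e)$ equal to the measure of the cylinder $e$. So $\int\psi\,d\mu=L(E)$ for every $\mu$. Fix an ergodic $\mu$. Then $L$ is the Lyapunov exponent of its image on $K$, which is not periodic. We extend $L$ to $\C$ as in Theorem~\ref{thC}. The extension is upper semicontinuous, and it is continuous and positive off the real axis.

Since all invariant measures give the same integral, the Birkhoff averages of $\psi$ converge to $L(E)$ uniformly on $K$. By joint continuity of $\psi$, the convergence is locally uniform in $E\notin\R$. The determinants equal $1$, so $\varepsilon_k=e^{-2kL(E)+o(k)}$.

For each loop $\ell$ of $G_k$ choose a power $u$ of $\ell$ with $k\le|u|\le Ck$, and call it a \emph{long loop}. We have $\log|\tau_u|=\log\rho(S_u)+O(\rho(S_u)^{-2})$. So~\eqref{approx} gives
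\begin{equation}\label{pot}
\Bigl|\frac1{|u|}\log|\tau_u(E)|-L(E)\Bigr|\le e^{-2kL(E)+o(k)}
\end{equation}
locally uniformly on $\C\setminus\R$. For two long loops $u,v$ put
\[
R=|v|\,\frac{\tau_u'}{\tau_u}-|u|\,\frac{\tau_v'}{\tau_v}.
\]
Apply the gradient estimate on small discs to the harmonic function $|v|\log|\tau_u|-|u|\log|\tau_v|$. We obtain
\begin{equation}\label{Rsmall}
|R(E)|\le e^{-2kL(E)+o(k)}\qquad\text{locally uniformly on }\C\setminus\R .
\end{equation}

By~\eqref{pot}, the normalized counting measures of the zeros of $\tau_u$ converge weakly to $dN$. Hence $|u|^{-1}\log|\tau_u|\to L$ in $L^1_{\rm loc}(\R)$. There are at most $2^r$ long loops for each $k$. So, after passing to a subsequence of $k$, this convergence holds at almost every real point, for all long loops simultaneously. Call such a point $E_0$ \emph{good} if also $L(E_0)>0$. By Kotani's theorem, almost every real point is good.

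\smallskip
\textbf{Step 2. The estimate crosses the real axis at good points.} Choose any long loops $u,v$ for each $k$. Pass to a further subsequence on which $(|u|+|v|)/k\to a$; note that $a\ge2$. The function $P=\tau_u\tau_vR$ is a polynomial. The subharmonic functions $k^{-1}\log|P|$ are locally uniformly bounded above. By~\eqref{pot} and~\eqref{Rsmall}, their upper limit is at most $(a-2)L$ off the real axis.

Let $E_0$ be good and let $\varepsilon>0$. Choose $\delta>0$ so that $L\le L(E_0)+\varepsilon$ on the disc $|E-E_0|\le2\delta$, and put $b=(a-2)(L(E_0)+\varepsilon)$. By dominated convergence, the area integral of $(k^{-1}\log|P|-b)_+$ over this disc tends to zero. The sub-mean value inequality then gives
\[
|P(E)|\le e^{kb+o(k)}\qquad\text{uniformly for }|E-E_0|\le\delta .
\]
The zeros of $\tau_u\tau_v$ are real. So on the vertical line through $E_0$,
\[
|\tau_u\tau_v(E)|\ge|\tau_u\tau_v(E_0)|=e^{kaL(E_0)+o(k)} .
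\]
For small $\varepsilon$ we have $b<aL(E_0)$. Together with~\eqref{Rsmall}, this shows that $R\to0$ uniformly on every bounded segment of this line.

\smallskip
\textbf{Step 3. Counting zeros.} Let $E_0<E_1$ be good, and let $n_u$ be the number of zeros of $\tau_u$ between them. Integrate $R$ around a fixed rectangle whose vertical sides cross the real axis at $E_0$ and $E_1$. The integral equals $2\pi i\,(|v|n_u-|u|n_v)$ and tends to zero. Hence it is eventually zero. The choice of $u,v$ was arbitrary, and the argument applies along any subsequence. So for large $k$ the ratio $\nu_k=n_u/|u|$ is the same for all long loops.

Let $u=\ell^j$. Then $\tau_u=2T_j(\tau_\ell/2)$, where $T_j$ is the Chebyshev polynomial. So $\tau_u$ has exactly $j$ zeros in each band of $\ell$. For large $k$ the points $E_0,E_1$ lie outside these bands, because $|\tau_u|>2$ there. Thus $j$ divides $n_u$, which means that $\nu_k|\ell|\in\Z$. This holds for every loop, so $q\nu_k\in\Z$.

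Since $\nu_k\to N(E_1)-N(E_0)$, we conclude that $q\,(N(E_1)-N(E_0))\in\Z$ for all good $E_0<E_1$. This is impossible, because good points are dense and $N$ increases continuously from $0$ to $1$.
\end{proof}

\subsection{Excluding the parameters}

\begin{prop}\label{p-per}
There is a thin set $\cE_2\supset\cE_1$ such that, for every $\cA\in B\setminus\cE_2$ and every extremal norm, all minimal subshifts of $X$ are periodic orbits.
\end{prop}

\begin{proof}
Let $\cA\in B\setminus\cE_1$, and suppose $K\subset X$ is infinite and minimal. Take a tame system from Lemma~\ref{l-tame}. By Lemma~\ref{l-cal}, on $K$ we have
\[
\psi=\log\rho(\cA)+\chi-\chi\circ\sigma,\qquad \chi=\log\bigl(\|y\|/|y|_*\bigr).
\]
Up to $C\xi^k$, the function $\chi$ depends only on $\omega_0\ldots\omega_{k-1}$. Since $z_k$ is a circulation, the term $\chi-\chi\circ\sigma$ contributes $O(k^r\xi^k)$ to the sum in~\eqref{Phi}. So $\Phi_z(\cA)=\langle z\rangle\log\rho(\cA)$. By Proposition~\ref{p-key}, $\cA$ is a zero of some function $\Phi_z\not\equiv0$.

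By Lemma~\ref{l-thin}(b), it remains to show that the functions $\Phi_z$ of all tame systems form a set of Hausdorff dimension zero in the supremum norm on $2\bB$.

Split them into countably many classes by fixing the alphabet, $\pi$, $k_0$, $\cL_{k_0+1}$ and $z$. Within a class, the number $r$ and all the constants above are uniform. So $\Phi_z$ is determined up to $Ck^r\xi^k$ by the set $\cL_{k+1}$. It suffices to prove that there are $e^{o(k)}$ possibilities for this set.

The graph $G_k$ has rank $r$ and is not a single cycle. So its edges split into at most $3r$ directed paths whose inner vertices have one incoming and one outgoing edge. Each path spells a factor of $\hat K$ of length at most $Ck$, and these factors determine $\cL_{k+1}$. Fix $n$. There are finitely many possibilities for $\cL_n$, each with at most $Cn$ elements. Cutting our factors into blocks of length $n$, we see that the number of possibilities for $\cL_{k+1}$ grows in $k$ at exponential rate at most $Cn^{-1}\log(Cn)$. This tends to zero as $n\to\infty$.
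\end{proof}

\section{From periodicity to dominance}\label{s6}

\subsection{Connections between periodic orbits}

\begin{lemma}\label{l-iso}
Let $\cA\in B\setminus\cE_2$. Then $X$ contains finitely many periodic orbits, and the future of every point of $X$ is eventually periodic.
\end{lemma}

\begin{proof}
Let $\eta=u^\infty\in X$. We first show that every $\omega\in X$ close to $\eta$ has the same past or the same future as $\eta$.

Replacing $u$ by $u^2$ and changing the basis, we may assume that $A_u$ is proportional to $\operatorname{diag}(1,\lambda)$ with $0<\lambda<1$. Write $x(\omega)=(1,s)$ and $y(\omega)=(1,t)^T$. The points $\eta$, $\omega$ and $\sigma^{|u|}\omega$ have coordinates $(0,0)$, $(s,t)$ and $(\lambda s,t/\lambda)$. Inequality~\eqref{twist} for the first two points gives $st\ge0$. For the last two it gives $(\lambda-1)(\lambda^{-1}-1)st\ge0$. Hence $st=0$, and the claim follows from Proposition~\ref{p-ent}.

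By Proposition~\ref{p-per}, every subshift of $X$ contains a periodic point. So the forward orbit of any $\omega\in X$ approaches a periodic point at arbitrarily late times. By the claim, the future of $\omega$ is eventually periodic.

If $X$ had infinitely many periodic orbits, a Hausdorff limit of distinct ones would contain a periodic point $\eta$. But by the claim, every periodic point of $X$ close to $\eta$ equals $\eta$.
\end{proof}

A \emph{cycle of connections} is a collection of non-periodic sequences
\[
\ldots u_iu_i\;w_i\;u_{i+1}u_{i+1}\ldots,\qquad i=1,\ldots,p,\qquad u_{p+1}=u_1 ,
\]
where $p\ge1$ and the words $w_i$ may be empty. These cycles are the obstruction to balancing that appears in the cycle condition of~\cite{GP16}.

\begin{lemma}\label{l-cyc}
There is a thin set $\cE_3\supset\cE_2$ such that, for every $\cA\in B\setminus\cE_3$ and every extremal norm, $X$ contains no cycle of connections.
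\end{lemma}

\begin{proof}
There are countably many cycles of connections in $Y$, so we may fix one. Let $x_i,y_i$ be the leading eigenvectors of $A_{u_i}$. Put $n=\sum|w_i|$ and
\[
f_i=\frac{\log\rho(A_{u_i})}{|u_i|},\qquad
g=\sum_{i=1}^p\log\Bigl|\frac{x_iA_{w_i}y_{i+1}}{x_iy_i}\Bigr| .
\]
These functions are pluriharmonic on $\Omega(Y)$. If the cycle lies in $X$, then Lemma~\ref{l-cal} gives
\begin{equation}\label{cyc}
f_1=\cdots=f_p,\qquad g=nf_1 .
\end{equation}
It suffices to show that these equations do not all hold identically on $B$.

Suppose they do. Then they hold at $\cS(E)$ for $\im E>0$. Choose an interval inside a band of $u_1$ on which no $\tau_{u_i}$ equals $\pm2$, and let $E$ tend to a point of this interval. In the limit all $f_i$ vanish, so every $S_{u_i}$ has non-real eigenvalues. Its eigenvectors are $y_i$, with slope in the upper half-plane, and $\bar y_i$. Also $x_i\bar y_i=0$.

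The group $SL_2(\R)$ preserves the Hermitian form $\im(a\bar b)$ on vectors $(a,b)^T$. Normalize each $y_i$ so that this form equals $1$ on it. Then
\[
S_{w_i}y_{i+1}=\alpha_iy_i+\beta_i\bar y_i,\qquad |\alpha_i|^2-|\beta_i|^2=1 .
\]
The last equation in~\eqref{cyc} says that $\prod|\alpha_i|=1$. So all $\beta_i$ vanish, and $S_{w_1}y_2$ is proportional to $y_1$ on our interval. The eigenlines are analytic across the interval, so the same holds for all $E$ with $\im E>0$. By Lemma~\ref{l-conn}(b), $w_1u_2u_2\ldots=u_1u_1\ldots$. Then the first sequence of the cycle is periodic, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

We say that $\cA\in\cU$ is \emph{of type I} if there are $n_0$ and $\gamma<1$ such that, for all real families near $\cA$,
\begin{equation}\label{gap}
\rho(\tA_u)\le\gamma\qquad\text{for every simple word $u$ with }|u|>n_0 .
\end{equation}
We say that $\cA\in\cD$ is \emph{of type II} if some $A_j$ has non-real eigenvalues and, in the Euclidean norm for which $A_j$ is a similarity, all the other matrices have norm less than $\rho(A_j)$. Both conditions are open. Let $\cE$ be the set of the remaining families in $\cD$.

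\smallskip
\textbf{Step 1. Both types have dominant products.} For type II, assertion (ii), irreducibility and dominance are immediate.

For type I, apply~\eqref{lim} to a recurrent point $\omega\in X$. Some normalized products converge to $\pm y(\omega)x(\omega)$, which has spectral radius $1$. So the supremum of $\rho(\tA_u)$ over simple words is $1$. By~\eqref{gap} it is attained, and only on words of length at most $n_0$. On all other simple words, and on their powers, $\rho(\tA_u)$ is bounded by a constant less than $1$. Thus the s.m.p.'s are dominant. Assertion (i) holds because $|\det\tA_u|<1$. The same $n_0$ serves in a neighbourhood of $\cA$.

\smallskip
\textbf{Step 2. The set $\cE\cap\cU$ is thin.} Countably many balls $B$ from Lemma~\ref{l-loc} cover $\cU$. So it suffices to show that every $\cA\in B\setminus\cE_3$ is of type~I.

Suppose not. Then there are families $\cA^{(k)}\to\cA$ and simple words $v_k$ with $|v_k|\to\infty$ and $\rho(\tA^{(k)}_{v_k})\to1$. Pass to a subsequence along which extremal norms of $\cA^{(k)}$ converge to an extremal norm of $\cA$, as in Lemma~\ref{l-loc}, and the orbits of $v_k^\infty$ converge in the Hausdorff metric to a subshift $K$.

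For large $k$, a given factor $w$ of $K$ is a prefix of a cyclic permutation of $v_k$. Hence the extremal norm of $\tA^{(k)}_w$ is at least $\rho(\tA^{(k)}_{v_k})$. It follows that $K\subset X$, where $X$ corresponds to the limit norm.

By Proposition~\ref{p-per}, $K$ contains a periodic orbit $O$. For large $k$ the sequence $v_k^\infty$ does not belong to $O$, but it follows $O$ along stretches whose lengths tend to infinity. Place the origin at the first deviation after such a stretch, and pass to a limit. We obtain a non-periodic point of $K$ whose past is that of a point of $O$. By Lemma~\ref{l-iso}, its future eventually follows a periodic orbit $O'\subset K$.

Repeat the argument with $O'$, and so on. There are finitely many periodic orbits in $X$, so we obtain a cycle of connections. This contradicts Lemma~\ref{l-cyc}.

\smallskip
\textbf{Step 3. The set $\cE\setminus\cU$ is thin.} Reducible families satisfy $\det(A_1A_2-A_2A_1)=0$, so they form a thin set. Let $\cA\in\cD\setminus\cU$ be irreducible. Then $|\det\tA_j|=1$ for some $j$. The matrix $\tA_j$ maps the unit ball of an extremal norm into itself and preserves area, so it is an isometry. Its eigenvalues therefore have modulus $1$.

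Outside countably many hypersurfaces, the ratio of these eigenvalues is not a root of unity. Then $\tA_j$ is conjugate to an irrational rotation, and the extremal norm is the Euclidean norm that $\tA_j$ preserves. So $\cA$ is of type II, unless another matrix $A_i$ has norm exactly $\rho(A_j)$ in this Euclidean norm. This last condition is semialgebraic, and it is destroyed by rescaling $A_i$. Hence it defines a thin set. The theorem is proved. \hfill$\Box$

\begin{remark}
The hypothesis $\cA\in\cD$ was used only in Lemma~\ref{l-conn}(a). A matrix with negative determinant interchanges the two half-planes. For a family that contains such a matrix and has no invariant cone, we do not know whether it can be joined to the Schr\"odinger family inside $\Omega(Y)$.
\end{remark}

\section{Applications}\label{s7}

Theorems~\ref{th1} and~\ref{thA} together give the following.

\begin{cor}
For every $\cA\in\cD\setminus\cE$, either one matrix of the family is the s.m.p. and defines an extremal Euclidean norm, or the invariant polytope algorithm, started from the s.m.p.'s with suitable balancing factors, terminates with an invariant polygon. In particular, this alternative holds for almost every family of $m$ nonnegative $2\times2$ matrices.
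\end{cor}

\begin{cor}
Near every point of $\cD\setminus\cE$, the joint spectral radius is the maximum of finitely many real-analytic algebraic functions of the matrix entries.
\end{cor}

\begin{proof}
The lengths of the s.m.p.'s are locally bounded. By continuity, every s.m.p. of a family close to $\cA$ is given by a word $u$ that is spectrum maximizing for $\cA$. For these words the function $\rho(A_u)^{1/|u|}$ is algebraic, and it is analytic near $\cA$ by (i) or (ii).
\end{proof}

The last application needs no sign or cone assumption. Consider a planar switching system $\dot v=M(t)v$, where $M(t)\in\{M_1,\ldots,M_m\}$ and switching is allowed at multiples of a step $h>0$.

\begin{cor}
Fix $h>0$. For almost every family $(M_1,\ldots,M_m)$ of real $2\times2$ matrices, the fastest exponential growth of this system is attained by a periodic switching law, and the family $(e^{hM_1},\ldots,e^{hM_m})$ has a polygonal or Euclidean extremal norm.
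\end{cor}

\begin{proof}
The matrices $e^{hM_j}$ have positive determinants. The exponential map is a local diffeomorphism outside a proper analytic subset, so the preimage of $\cE$ has measure zero.
\end{proof}

\section*{Appendix. Proof of Lemma~\ref{l-thin}}

(a) By Montel's theorem, the functions under consideration form a compact family for locally uniform convergence, and this family does not contain zero. So there are $p$ and $c>0$ such that, for each of them and at each point of $B$, some partial derivative of order at most $p$ has modulus at least $c$. The derivatives of order at most $p+1$ are uniformly bounded near $B$.

Choose an integer $n\ge2$ with $(n-1)\varepsilon\ge D+1$, and put $\eta_j=\delta^{\,n^{-j}}$. We may assume that $\delta<1$ is so small that $\eta_p<c$. At a point of $B$ where $|F|\le\delta$, let $j$ be the least order for which some derivative has modulus greater than $\eta_j$. Then $1\le j\le p$. Put $\eta=\eta_j$. There are a derivative $g$ of $F$ of order $j-1$ and a coordinate $i$ such that, at this point,
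\begin{equation}\label{app}
|g|\le\eta^n,\qquad |\partial_ig|>\eta .
\end{equation}
The number of triples $(j,g,i)$ is bounded, so we fix one.

Cover $B$ by $O(\eta^{-D})$ cubes of side $c'\eta$, where $c'$ is a small constant. In a cube that contains a point satisfying~\eqref{app}, we have $|\partial_ig|\ge\eta/2$ everywhere. Divide this cube into $O(\eta^{-(n-1)(D-1)})$ columns of width at most $\eta^n$, parallel to the $i$th axis. Across a column, $g$ varies by $O(\eta^n)$. So the part of the column where $|g|\le\eta^n$ has diameter $O(\eta^{n-1})$.

The sum of the $(D-1+\varepsilon)$th powers of all these diameters is
\[
O\bigl(\eta^{(n-1)\varepsilon-D}\bigr)=O(\eta_p).
\]
This proves (a) with $\kappa=n^{-p}$.

(b) A nonzero function in $\cH$ does not vanish identically on $B$. So it suffices to treat the functions of our set that satisfy the hypotheses of (a) with one value of $M$. Fix $\varepsilon>0$ and take $\kappa$ from (a). Cover these functions by subsets of diameters at most $\delta_i$, with $\sum\delta_i^\kappa$ as small as we wish, and pick a function $F_i$ in each subset. All the zeros lie in $\bigcup_i\{|F_i|\le\delta_i\}$. By (a), they form a set of $(D-1+\varepsilon)$-dimensional Hausdorff measure zero. \hfill$\Box$

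\end{document}
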